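# The price of translation equivariance in spectral complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral complexity bounds take the same form for convolutional and locally connected networks (Pitas et al., 2019). One may still hope that convolutions attain better values on translation-invariant data. We show that equivariance can instead be polynomially expensive. We study the part of the bound formed by the channel counts, the spectral norms and the margin, on an explicit invariant task with $N\times N$ images. For locally connected networks this part is at most polylogarithmic. For every convolutional network of fixed depth $d$ it is at least about $N^{1/d}$, and it stays polynomial at logarithmic depth when the filters are small. At depth one the gap is essentially the largest possible. The cause is equivariance rather than parameter count: appending a constant number of fixed position channels to the input removes the gap without untying any weight.

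## 1 Introduction

Convolutional neural networks (CNNs) can fit random labels, so their generalization error is usually bounded through quantities measured after training. A prominent choice is the product of the layers' spectral norms, corrected by their stable ranks and divided by the margin (Bartlett et al., 2017; Neyshabur et al., 2018).

Pitas et al. (2019) adapted this analysis to CNNs and to locally connected networks (LCNs), which have the same supports but no weight sharing. They obtained one formula for both, and concluded that spectral complexity is insensitive to the invariances of convolutions. Equal formulas need not take equal values, however. Each architecture contributes its own norms and margin, and comparing these requires a lower bound over all networks that solve a given task.

**The cost of invariance.** Sample complexity separations between the two architectures favor the CNN (Wang and Wu, 2023; Lahoti et al., 2024). In approximation theory, a CNN matches a fully connected network with a comparable number of weights, using one channel per neuron (Petersen and Voigtlaender, 2020).

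The closest results in the other direction concern shallow models. Singla et al. (2021) show that shift invariance shrinks the margin of linear classifiers and two-layer tangent kernels, against a competitor that need not classify the shifted inputs. Chen et al. (2026) give an invariant function on $\mathbb R^2$ for which layerwise equivariance doubles the width of a two-layer network. Other obstructions are known for permutation symmetry (arXiv:2612.30403) and for continuous canonicalization (Dym et al., 2024). These results leave the following question open:

*When data and labels are exactly translation invariant, can equivariance force a deep network to have polynomially larger spectral complexity?*

**Contributions.** We answer affirmatively for stride-one circular convolutions.

- We prove a polynomial lower bound for every CNN that solves an explicit texture classification task. It covers every fixed depth with arbitrary filters, and logarithmic depth with small dilated filters. The number of channels is unrestricted.
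- We solve the same task at polylogarithmic cost with LCNs, and also with a CNN that receives fixed position channels. At equal filter size, the full bound of Pitas et al. is polynomially smaller for the latter network than for any ordinary CNN of fixed depth.
- The cost of making an invariant LCN convolutional is at most a factor $N$. At depth one our tasks attain $N^{1-\varepsilon}$ for every $\varepsilon>0$.

## 2 Networks and complexity metrics

Images live on $G=\mathbb Z_N^2$, where $N\ge4$ is a power of two. Translations act by $(\tau_sx)(t)=x(t+s)$. A network with $d$ hidden layers computes
$$h_0=x,\qquad z_l=W_lh_{l-1}+\beta_l,\qquad h_l=\sigma(z_l),\qquad f(x)=z_{d+1}\in\mathbb R,$$
where $\sigma$ is the ReLU. Hidden layer $l$ has $b_l$ channels and a nonempty set of taps $Q_l\subseteq G$:
$$(W_lh)(t)=\sum_{s\in Q_l}K_l(t,s)\,h(t+s).$$
This describes an LCN. It is a CNN if $K_l(t,s)$ and $\beta_l(t)$ do not depend on $t$. In both cases the readout $W_{d+1}$ is an arbitrary row vector. Labels are $y=\pm1$, and the margin loss is $L_\gamma(f)=\mathbb P[yf(x)\le\gamma]$.

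| symbol | meaning |
|---|---|
| $d$ | number of hidden layers |
| $b_l$ | output channels of layer $l$ |
| $q_l$ | square root of the number of taps of layer $l$ |
| $\nu$ | $\sum_{l\le d}\log_N q_l$ |
| $B$ | bound on the Euclidean norm of the input |

Table 1: Main notation.

**The existing bound.** For bias-free networks with $q\times q$ filters and $m$ samples, Pitas et al. (2019) bound $L_0(f)$ by the empirical margin loss plus $\tilde O(\mathcal B/\sqrt m)$, where
$$\mathcal B=\frac{B\,\Psi_fR_{\mathcal W}}{\gamma},\qquad \Psi_f=q\sum_{l\le d}\sqrt{b_l}+\sqrt{s_{\rm out}},\qquad R_{\mathcal W}=\prod_{l}\|W_l\|_2\Big(\sum_l\frac{\|W_l\|_F^2}{\|W_l\|_2^2}\Big)^{1/2}.\tag{1}$$
Here $s_{\rm out}$ counts the nonzero readout weights. For a convolution we read $\|W_l\|_F$ as the norm of the filter, since this is what enters their KL term.

We study the part of (1) that does not involve stable ranks:
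$$\Gamma(f,\gamma)=\frac B\gamma\Big(\sum_{l\le d}\sqrt{b_l}\Big)\prod_{l\le d+1}\|W_l\|_2 .\tag{2}$$
The readout has stable rank one, so $\mathcal B\ge q\,\Gamma$.

## 3 A task with exact translation symmetry

We use random-phase textures (Galerne et al., 2011). Let $\Xi\subset G$ contain one frequency from each pair $\{\xi,-\xi\}$ with $\xi\neq-\xi$, so that $|\Xi|=(N^2-4)/2$. Define
$$v_{\xi,\phi}(t)=\frac{\sqrt2}{N}\cos\Big(\frac{2\pi\,\xi\cdot t}{N}+\phi\Big).$$
As $\phi$ varies, $v_{\xi,\phi}$ traces the unit circle of a plane. These planes are mutually orthogonal.

Fix an integer $r\ge2$. The distribution $\mathcal D_r$ draws a uniform label $y$ and sets
$$x=\sum_{\xi\in\Xi}\rho_\xi\,v_{\xi,\phi_\xi}.$$
Given $y$, all phases and amplitudes are independent, and the phases are uniform. Each amplitude is $\sqrt{n/r}$, where $n$ is Binomial$(r,\frac12)$ conditioned to be odd if $y=+1$ and even if $y=-1$. For $r=2$, one class has a flat spectrum and the other uses a random half of the frequencies.

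We take $B=N$. A translation only shifts the phases, so the law of $x$ is translation invariant, even conditionally on the amplitudes.

Write $\mathbb E_\pm$ for expectation given $y=\pm1$. The amplitudes satisfy
$$\mathbb E_+\rho^{2j}=\mathbb E_-\rho^{2j}\quad(0\le j<r),\qquad \Delta:=\mathbb E_+\rho-\mathbb E_-\rho>0.\tag{3}$$
The first claim holds because $\sum_n(-1)^n\binom rn n^j=0$ for $j<r$. For the second, the identity $\sqrt n=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-nu})u^{-3/2}du$ gives
$$\Delta=\frac{2^{-r}}{\sqrt{\pi r}}\int_0^\infty(1-e^{-u})^ru^{-3/2}\,du .$$
The classes are therefore separated by the $\ell_1$ norm of the Fourier transform. Hiding an $\ell_1$ norm behind matching moments is a classical device in estimation (Cai and Low, 2011).

Below, $C$ and all implied constants depend only on $r$, unless stated otherwise.

## 4 Separating convolutional and locally connected networks

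### 4.1 Convolutional networks

**Theorem 4.1 (Lower bound).** *For $r\ge2$ and $0<\varepsilon<\frac12$ there is $c=c(r,\varepsilon)>0$ such that every CNN with $L_\gamma(f)\le\frac12-\varepsilon$ on $\mathcal D_r$ satisfies*
$$\Gamma(f,\gamma)\ \ge\ \frac{c\,N^{(1-1/r)/\kappa}}{d^2\sqrt{\log N}},\qquad \kappa=\min\Big\{d,\ 1+\Big\lceil\frac{2r\nu}{r-1}\Big\rceil\Big\}.$$

Constant input channels do not help, since they can be absorbed into $\beta_1$.

*For large filters* we use $\kappa\le d$. At fixed depth and constant normalized margin $\gamma/(B\prod_l\|W_l\|_2)$, some layer needs $\tilde\Omega(N^{2(1-1/r)/d})$ channels.

*For small filters* we use $\kappa\le2+4\nu$. With $3\times3$ filters and arbitrary dilations, $\Gamma$ is polynomial whenever $d=O(\log N)$. A polylogarithmic $\Gamma$ requires $d=\Omega(\log^2N/\log\log N)$.

| architecture | best LCN | every CNN |
|---|---|---|
| one layer, $N\times N$ filters | $O(1)$ | $\tilde\Omega(N^{1-1/r})$ |
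| fixed depth $d$, $N\times N$ filters | $O(d)$ | $\tilde\Omega(N^{(1-1/r)/d})$ |
| depth $\log_2N$, dilated $3\times3$ filters | $O(\log^{3/2}N)$ | $\tilde\Omega(N^{1/6})$ |

Table 2: Values of $\Gamma$ at margin loss at most $1/4$ on $\mathcal D_r$, for $r\ge6$ and large $N$. The LCN column follows from Theorem 4.5, with identity layers appended in the second row.

#### 4.1.1 Proof outline of Theorem 4.1

We show that a single frequency has little influence on every individual neuron. The network then depends on each amplitude almost as a low-degree polynomial, and (3) makes the classes indistinguishable.

**Useful previous results.** We use Lindeberg's replacement method (see Chatterjee, 2006) and the following form of Gaussian concentration.

**Lemma 4.2 (Maurey–Pisier; Pisier, 1986).** *If $Z$ is a standard Gaussian vector, $g$ is a real Lipschitz function and $p\ge2$, then*
$$\|g(Z)-\mathbb Eg(Z)\|_{L^p}\le\tfrac\pi2\sqrt p\,\big\|\,\|\nabla g(Z)\|_2\big\|_{L^p}.$$

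**New results.** Assume $\|W_l\|_2\le1$ for all $l$. For $0<\eta\le1$, replace $\sigma$ by $\sigma_\eta(u)=\eta\log(1+e^{u/\eta})$, and call the resulting network $f_\eta$. Let $D_l(x)=\operatorname{diag}\sigma_\eta'(z_l(x))$ be its activation masks.

Fix $\xi\in\Xi$ and write $\partial_v$ for the derivative in the input direction $v$. The influence of $\xi$ on the first $l$ layers is
$$T_l(x)=d\,\max_{i\le l}\ \max_{1\le j\le2r}\ \max_\varphi\ \big\|\partial^j_{v_{\xi,\varphi}}D_i(x)\big\|_2^{1/j},\qquad T_0=0 .$$

**Lemma 4.3 (Delocalization).** *Fix amplitudes in $[0,1]^\Xi$, draw independent uniform phases, and put $p=2r\log_2N$. There is $C_0=C_0(r)\ge1$ such that, for every CNN as above and all $1\le k\le k'\le d$,*
$$\|T_{k'}\|_{L^p}\le\frac{C_0d^2\sqrt{\log N}}{\eta}\,\max\Big\{\|T_{k-1}\|_{L^p},\ \frac{q_{k+1}\cdots q_{k'}}N\Big\}.$$

This is the only step that uses equivariance. Symmetry spreads the response to a wave evenly over the pixels *on average*. The response could still be focused on one pixel that depends on the input. Concentration limits how much of this focusing each block of layers can achieve.

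**Lemma 4.4 (Replacement).** *Let $F$ be smooth, with bounded derivatives up to order $2r$. Suppose that for every $\xi$ and all fixed amplitudes in $[0,1]^\Xi$,*
$$\mathbb E\max_\varphi\big|\partial^{2r}_{v_{\xi,\varphi}}F(x)\big|\le\delta .$$
*Then $|\mathbb E_+F-\mathbb E_-F|\le N^2\delta$.*

We divide the network into at most $\kappa$ blocks, whose receptive fields may grow from one block to the next. We apply Lemma 4.3 to each block and finish with Lemma 4.4. Appendices A–D give the details.

### 4.2 Networks with access to position

**Theorem 4.5 (Examples).** *Each of the following networks attains $L_\gamma=O(1/N)$ on $\mathcal D_r$ for some $\gamma$. None has hidden biases, and each readout is average pooling minus a fixed threshold.*

*(a) An LCN with one hidden layer, one channel and $N\times N$ filters, with $\Gamma=O(1)$.*

*(b) An LCN with $\log_2N$ hidden layers, three channels, dilated $3\times3$ filters and one constant input channel, with $\Gamma=O(\log^{3/2}N)$.*

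*(c) A CNN with two hidden layers and $O(1)$ channels, whose input is $x$ together with $O(1)$ fixed images, with $\Gamma=O(\sqrt{\log N})$.*

*In (b) and (c), $B$ includes the extra channels.*

The network in (c) shares all its weights. Theorem 4.1 therefore does not come from a shortage of parameters, unlike the law of robustness of Bubeck and Sellke (2021). What an ordinary CNN lacks is an origin of coordinates.

We can now compare the full bounds at equal support.

**Corollary 4.6.** *Let $q=N$ in (1). Every CNN of fixed depth $d$ with $L_\gamma\le\frac14$ on $\mathcal D_r$ has $\mathcal B=\tilde\Omega(N^{1+(1-1/r)/d})$. The CNN in (c) has $\mathcal B=\tilde O(N)$, and the LCN in (a) has $\mathcal B=O(N^2)$.*

On an invariant task, breaking the symmetry thus improves (1) by a polynomial factor. At depth one, the factor $N$ that weight sharing saves in the Frobenius norm is almost entirely lost through $\Gamma$.

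#### 4.2.1 Proof outline of Theorem 4.5

Each network routes every Fourier coefficient to its own pixel, applies a ReLU, and averages. Network (a) does so directly, and network (b) uses the fast Fourier transform (Cooley and Tukey, 1965). Network (c) uses the chirp identity of Bluestein (1970), with position channels in the spirit of Liu et al. (2018). The proofs are in Appendix E.

### 4.3 Investigation of tightness

Group averaging is a standard way to restore equivariance (see, e.g., Chen et al., 2026). We record its effect on $\Gamma$, with a proof in Appendix F.

**Proposition 4.7.** *For every LCN $f$, the average $\bar f=N^{-2}\sum_sf\circ\tau_s$ is a CNN with the same depth and taps, and $\Gamma(\bar f,\gamma)\le N\,\Gamma(f,\gamma)$. On any translation-invariant distribution, $L_\gamma(\bar f)\le N^2L_\gamma(f)$.*

If $f$ computes an invariant function, then $\bar f=f$, so the price of equivariance is at most $N$. Network (a) has exponentially small loss, so its average is a depth-one CNN that solves $\mathcal D_r$ with $\Gamma=O(N)$. The best depth-one CNN therefore satisfies
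$$N^{1-1/r}/\sqrt{\log N}\ \lesssim\ \Gamma\ \lesssim\ N .$$
Since $r$ is arbitrary, the exponent in Proposition 4.7 is optimal.

## 5 Discussion

The insensitivity observed by Pitas et al. can be strengthened to a penalty. Even with exactly invariant data, equivariant layers can force polynomially more channels or a polynomially worse normalized margin. An analysis that is meant to reward invariance while keeping these factors has to offset this loss.

The result has limits. The exponent is shown to be sharp only at depth one, and we do not know whether it must tend to zero with depth. We treat neither strides, zero padding nor fully connected hidden layers. Our statements concern the complexity of accurate networks and are not lower bounds on learning algorithms. Finally, our LCNs have large stable ranks, so their advantage is in $\Gamma$. The advantage in the full bound (1) is established by example (c).

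# Appendix: Detailed proofs

In A and B, $z_l$ denotes the preactivations of $f_\eta$, and $\|W_l\|_2\le1$ for all $l$. The smoothed activation satisfies
$$|\sigma_\eta-\sigma|\le\eta,\qquad|\sigma_\eta'|\le1,\qquad|\sigma_\eta^{(j+1)}|\le C\eta^{-j}\quad(j\le2r).$$
We use Faà di Bruno's formula
$$(\psi\circ u)^{(j)}=\sum_{\mathcal P}\psi^{(|\mathcal P|)}(u)\prod_{I\in\mathcal P}u^{(|I|)},\tag{4}$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$ and products of vectors are entrywise. For a fixed network, each $T_l$ is bounded and continuous. Empty products and $0^0$ equal $1$, and an empty sum of sets is $\{0\}$.

## A. Derivatives of the smoothed network

The Jacobian of $z_k$ is $\mathbf J_k=W_kD_{k-1}W_{k-1}\cdots D_1W_1$.

**Lemma A.1.** *For $k\le d+1$, $1\le j\le2r$ and $v=v_{\xi,\varphi}$,*
$$\|\partial_v^j\mathbf J_k\|_2\le T_{k-1}^{\,j},\qquad\|\partial_v^jz_k\|_2\le T_{k-1}^{\,j-1}.$$

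*Proof.* For $i<k$ and $0\le a\le2r$ we have $\|\partial_v^aD_i\|_2\le(T_{k-1}/d)^a$. The product rule writes $\partial_v^j\mathbf J_k$ as a sum of $(k-1)^j\le d^j$ terms, each of norm at most $(T_{k-1}/d)^j$. The second claim follows from $\partial_v^jz_k=(\partial_v^{j-1}\mathbf J_k)v$ and $\|\mathbf J_k\|_2\le1$. ∎

**Lemma A.2.** *Let $k\le k'\le d$ and $A=Q_{k+1}+\dots+Q_{k'}$. Suppose that at a point $x$, for a direction $v$,*
$$\big\|(\partial_v^jz_k)|_{t+A}\big\|_2\le U^j\qquad\text{for all }t\in G,\ 1\le j\le2r,$$
*where the restriction keeps all channels. Then $\|\partial_v^jD_l\|_2\le(CdU/\eta)^j$ for $k\le l\le k'$ and $1\le j\le2r$.*

*Proof.* Fix $l$ and a pixel $t$. For $k\le i\le l$, let $u_i$ be the restriction of $z_i$ to $t+Q_{i+1}+\dots+Q_l$. Then
$$u_{i+1}=\tilde W_{i+1}\sigma_\eta(u_i)+\text{const},$$
where $\tilde W_{i+1}$ is a submatrix of $W_{i+1}$ and so has norm at most one. The set defining $u_k$ lies in a translate of $A$, so $\|\partial_v^ju_k\|_2\le U^j$.

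We show by induction on $j$ that
$$\|\partial_v^ju_i\|_2\le C(d/\eta)^{j-1}U^j\qquad(k\le i\le l).\tag{5}$$
Apply (4) to $\sigma_\eta(u_i)$. The one-block partition contributes at most $\|\partial_v^ju_i\|_2$. The Euclidean norm is submultiplicative under entrywise products. By the induction hypothesis, a partition with $a\ge2$ blocks therefore contributes at most
$$C\eta^{1-a}(d/\eta)^{j-a}U^j\le Cd^{j-2}\eta^{1-j}U^j .$$
There are no such partitions when $j=1$. Summing these increments over at most $d$ layers proves (5).

Now apply (4) to $\sigma_\eta'(u_l)$. By (5), a partition with $a$ blocks contributes at most $C\eta^{-a}(d/\eta)^{j-a}U^j\le C(dU/\eta)^j$ to each entry. The claim follows because $D_l$ is diagonal and $t$ was arbitrary. ∎

## B. Delocalization

*Proof of Lemma 4.3.* Let $V$ denote the maximum in the statement, and let $A=Q_{k+1}+\dots+Q_{k'}$. Since $|A|\le(q_{k+1}\cdots q_{k'})^2$, we have $\sqrt{|A|}/N\le V$. For $1\le j\le2r$ and $t\in G$, define
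$$g_{j,t}(x)=\max_\varphi\big\|(\partial^j_{v_{\xi,\varphi}}z_k(x))|_{t+A}\big\|_2 .$$

*The mean.* We have $v_{\xi,\varphi}=\cos\varphi\,v_{\xi,0}+\sin\varphi\,v_{\xi,\pi/2}$. The vector inside the norm is therefore a trigonometric polynomial in $\varphi$ of degree at most $j$. By Cauchy–Schwarz and Parseval, its largest squared norm is at most $2j+1$ times its mean squared norm. Each pixel lies in $|A|$ of the sets $t+A$, so Lemma A.1 gives
$$\sum_tg_{j,t}^2\le(2j+1)\,|A|\,T_{k-1}^{2(j-1)} .$$

Translations commute with $z_k$ and preserve the circle $\{v_{\xi,\varphi}\}_\varphi$. Hence $g_{j,t}(\tau_sx)=g_{j,t+s}(x)$. The law of $x$ is translation invariant, so the $N^2$ variables $g_{j,t}$ have the same distribution. Using $2(j-1)\le p$, we obtain
$$\mathbb Eg_{j,t}\le C\,\frac{\sqrt{|A|}}N\,\|T_{k-1}\|_{L^p}^{j-1}\le CV^j .\tag{6}$$

*The fluctuations.* For fixed $v$, the Jacobian of $x\mapsto\partial_v^jz_k(x)$ is $\partial_v^j\mathbf J_k$. By Lemma A.1,
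$$|g_{j,t}(x')-g_{j,t}(x)|\le\|x'-x\|_2\,\sup_{[x,x']}T_{k-1}^{\,j}.$$

Generate the phases as $\phi_{\xi'}=2\pi\Phi(Z_{\xi'})$, where $Z$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. The frequency planes are orthogonal and the amplitudes are at most one, so $Z\mapsto x$ is $\sqrt{2\pi}$-Lipschitz. Thus $g_{j,t}$ is a Lipschitz function of $Z$, with gradient norm at most $\sqrt{2\pi}\,T_{k-1}(x)^j$ almost everywhere. Lemma 4.2 with exponent $p/j\ge2$, together with (6), gives
$$\|g_{j,t}\|_{L^{p/j}}\le C\sqrt p\,V^j .$$

*The maximum.* Put $U=\max_{j,t}g_{j,t}^{1/j}$. Then
$$\|U\|_{L^p}\le(2rN^2)^{1/p}\max_{j,t}\|g_{j,t}\|_{L^{p/j}}^{1/j}\le C\sqrt p\,V .$$
Lemma A.2 gives $T_{k'}\le T_{k-1}+Cd^2U/\eta$ pointwise. Taking $L^p$ norms completes the proof. ∎

## C. Replacing the amplitudes

*Proof of Lemma 4.4.* We pass from one class to the other by changing the law of one amplitude at a time. When $\rho_\xi$ is changed, condition on the other amplitudes and set
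$$\psi(a)=\mathbb E\,F\Big(a\,v_{\xi,\phi_\xi}+\sum_{\xi'\ne\xi}\rho_{\xi'}v_{\xi',\phi_{\xi'}}\Big),$$
where the expectation is over all phases.

The function $\psi$ is even, since $v_{\xi,\phi+\pi}=-v_{\xi,\phi}$. By assumption, $|\psi^{(2r)}|\le\delta$ on $[0,1]$. Taylor's theorem shows that on $[0,1]$, $\psi$ is within $\delta$ of a polynomial in $a^2$ of degree less than $r$. By (3), this polynomial has the same mean under both amplitude laws. Each replacement therefore changes the expectation by at most $2\delta$, and there are at most $N^2/2$ replacements. ∎

## D. Assembling the lower bound

*Proof of Theorem 4.1.* If some $W_l$ vanishes, then $f$ is constant and $L_\gamma\ge\frac12$. Otherwise, by homogeneity of the ReLU, we may rescale the weights, the biases and $\gamma$ so that every $\|W_l\|_2=1$. This changes neither $L_\gamma$ nor $\Gamma$.

Let $\theta\in(0,1]$ be a constant to be chosen, and set
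$$\Lambda=N^{(1-1/r)/\kappa},\qquad\eta=\frac{C_0d^2\sqrt{\log N}}{\theta\Lambda}.$$
It suffices to prove $\Gamma>1/(2\eta)$. Suppose instead that
$$\gamma\ge2\eta N\sum_l\sqrt{b_l}.\tag{7}$$
If $\eta>1$, then $\gamma>2N$. A 1-Lipschitz function on a ball of radius $N$ cannot then take values both above $\gamma$ and below $-\gamma$, so $L_\gamma\ge\frac12$. We may therefore assume $\eta\le1$.

*Blocks.* Divide the hidden layers greedily into consecutive blocks. If block $i$ starts at layer $k$, it ends at the largest $k'\le d$ with $q_{k+1}\cdots q_{k'}\le\Lambda^{i-1}$.

There are at most $\kappa$ blocks. This is clear if $\kappa=d$. Otherwise $\kappa-1\ge2r\nu/(r-1)$. Suppose there were more than $\kappa$ blocks. For each $i\le\kappa$, maximality would give $q_{k+1}\cdots q_{k'+1}>\Lambda^{i-1}$. These index ranges are disjoint, so
$$N^\nu>\Lambda^{\kappa(\kappa-1)/2}=N^{(1-1/r)(\kappa-1)/2}\ge N^\nu,$$
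a contradiction.

The prefactor in Lemma 4.3 equals $\theta\Lambda$. By induction, the last layer $k'$ of block $i$ satisfies $\|T_{k'}\|_{L^p}\le\theta\Lambda^i/N$. Hence, for every $\xi$ and all amplitudes in $[0,1]^\Xi$,
$$\|T_d\|_{L^p}\le\theta N^{-1/r}.\tag{8}$$
By (7), we also have $1/\gamma\le\theta\Lambda/N\le\theta N^{-1/r}$.

*A smooth test.* Smoothing layer $l$ adds an error of Euclidean norm at most $\eta N\sqrt{b_l}$, which later layers do not amplify. By (7), $|f-f_\eta|\le\gamma/2$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. Put $F=\zeta(f_\eta/\gamma)$. Whenever $yf(x)>\gamma$ we have $F(x)=(1+y)/2$. Therefore
$$\mathbb E_+F-\mathbb E_-F\ge1-2L_\gamma(f)\ge2\varepsilon .$$

On the other hand, (4) and Lemma A.1 with $k=d+1$ give, for every $v=v_{\xi,\varphi}$,
$$|\partial_v^{2r}F|\le C\sum_{a=1}^{2r}\gamma^{-a}T_d^{2r-a}\le C\big(\gamma^{-2r}+T_d^{2r}\big).$$
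By (8), the right side has mean at most $C\theta^{2r}N^{-2}$. Lemma 4.4 then gives $2\varepsilon\le C\theta^{2r}$. This is false for small enough $\theta=\theta(r,\varepsilon)$, which proves the theorem with $c=\theta/(2C_0)$. ∎

## E. The three examples

Let $\hat x(\xi)=N^{-1}\sum_tx(t)e^{-2\pi i\xi\cdot t/N}$ be the unitary Fourier transform. Under $\mathcal D_r$ we have $\hat x(\pm\xi)=\rho_\xi e^{\pm i\phi_\xi}/\sqrt2$ for $\xi\in\Xi$, and the other four coefficients vanish. For fixed complex numbers $c_\xi$ of modulus one, define
$$\Theta_c(x)=\frac1N\sum_{\xi\in G}\sigma\big(\operatorname{Re}(c_\xi\hat x(\xi))\big).$$
We write $\Theta_1$ when all $c_\xi=1$.

Given $y$, the quantity $N\Theta_c$ is a sum of $|\Xi|\ge3N^2/8$ independent terms. Each lies in $[0,\sqrt2]$ and has mean $\frac{\sqrt2}\pi\mathbb E_y\rho$. The two class means of $\Theta_c$ thus differ by at least $N\Delta/6$. Let $\mu$ be their midpoint. Hoeffding's inequality gives
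$$\mathbb P\big[y(\Theta_c(x)-\mu)\le N\Delta/24\big]\le e^{-\Omega(N^2)}.\tag{9}$$

Next put $\lambda=3\sqrt{\log N}$ and let $\|w\|_2\le1$. Given the amplitudes, $\langle w,x\rangle$ is a sum of independent centered terms. Each is bounded by the norm of the projection of $w$ on the corresponding frequency plane. Hoeffding's inequality gives
$$\mathbb P\big[|\langle w,x\rangle|>\lambda\big]\le2N^{-9/2}.\tag{10}$$

*Proof of Theorem 4.5.* Each network ends with one channel and the unit-norm readout $h\mapsto N^{-1}\sum_th(t)-\mu$.

(a) Take $W_1x=\operatorname{Re}\hat x$, which has norm at most one. Then $f=\Theta_1-\mu$. For $\gamma=N\Delta/24$, inequality (9) gives $L_\gamma\le e^{-\Omega(N^2)}$, and $\Gamma\le24/\Delta$.

(b) Let $d=\log_2N$. Up to a permutation of its outputs, the one-dimensional unitary Fourier transform equals $F_d\cdots F_1$, where $F_l$ is unitary and mixes only indices that differ by $N/2^l$. This is the radix-two fast Fourier transform. The two-dimensional factors $F_l\otimes F_l$ are unitary and have taps in $\{0,\pm N/2^l\}^2$.

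Identify the channel space $\mathbb R^3$ isometrically with $\mathbb C\oplus\mathbb R$, the second summand being spanned by $(1,1,1)/\sqrt3$. Give the constant input channel the value $\sqrt6\lambda$, and regard the input at pixel $t$ as $(x(t),\sqrt6\lambda)\in\mathbb C\oplus\mathbb R$. For $l<d$ take $W_l=(F_l\otimes F_l)\oplus I$. Let $W_d$ apply $F_d\otimes F_d$ to the complex summand and return the real part. All these maps have norm at most one.

By (10) and a union bound, with probability $1-O(1/N)$ every intermediate value of the transform has modulus at most $\sqrt2\lambda$. The constant summand adds $\sqrt2\lambda$ to each of the three coordinates. On this event the first $d-1$ ReLUs act as the identity, and $f=\Theta_1-\mu$. Take $\gamma=N\Delta/24$ and apply (9). Since $B=O(N\lambda)$ and $\sum_l\sqrt{b_l}=O(\log N)$, we get $\Gamma=O(\log^{3/2}N)$.

(c) Let $\chi(t)=e^{2\pi it_1t_2/N}$, and consider the convolution
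$$(\mathcal Kw)(u)=\frac1N\sum_t\overline{\chi(t-u)}\,w(t).$$
Expanding $(t_1-u_1)(t_2-u_2)$ gives, for every complex image $w$,
$$\mathcal K(\chi w)(u)=\overline{\chi(u)}\ \hat w(-u_2,-u_1).\tag{11}$$
In particular, $\mathcal K$ is unitary.

Let $M=\lceil48\pi/\Delta\rceil$ and $\omega=e^{2\pi i/M}$. For each pixel choose $j(t)\in\mathbb Z_M$ with $|\omega^{j(t)}-\chi(t)|\le\pi/M$. The fixed input images are $P_j(t)=\lambda\,\mathbf 1[j(t)\ne j]$ for $j\in\mathbb Z_M$.

The first layer is a $1\times1$ convolution with the $2M$ outputs $\sigma(\pm x-P_j)$. Its norm is at most $2\sqrt M$. By (10), $\|x\|_\infty\le\lambda$ with probability $1-O(1/N)$. On this event,
$$w(t):=\sum_j\omega^j\big[\sigma(x-P_j)-\sigma(-x-P_j)\big](t)=\omega^{j(t)}x(t).$$
The second layer computes $\operatorname{Re}\mathcal Kw$. It is a real convolution of norm at most $\sqrt{2M}$.

We have $\|w-\chi x\|_2\le\pi N/M\le N\Delta/48$. By (11), the output is therefore within $N\Delta/48$ of $\Theta_c-\mu$ for a fixed choice of $c$. Take $\gamma=N\Delta/48$ and apply (9). Since $B=O(N\lambda)$, we get $\Gamma=O(\sqrt{\log N})$. ∎

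*Proof of Corollary 4.6.* The lower bound follows from $\mathcal B\ge N\Gamma$ and Theorem 4.1. In examples (a) and (c), $s_{\rm out}=N^2$ and $\Psi_f=O(N)$.

A convolutional filter satisfies $\|W_l\|_F^2\le b_l\|W_l\|_2^2$, because each output channel contributes one row of $W_l$. Hence $R_{\mathcal W}=O(1)$ in (c). In (a), $\|W_1\|_F\le N$, so $R_{\mathcal W}=O(N)$. Finally, $B/\gamma$ is $O(\sqrt{\log N})$ in (c) and $O(1)$ in (a). ∎

## F. Averaging over translations

*Proof of Proposition 4.7.* For $t,u\in G$ define
$$\bar h_l(t,u)=\frac1N\,h_l(\tau_{t-u}x)(u),$$
and regard $u$ as an additional channel index. Then $\bar h_0(t,u)=x(t)/N$, which is an isometric $1\times1$ convolution of $x$. By homogeneity of the ReLU,
$$\bar h_l(t,u)=\sigma\Big(\sum_{s\in Q_l}K_l(u,s)\,\bar h_{l-1}(t+s,u+s)+\frac{\beta_l(u)}N\Big).$$

The coefficients do not depend on $t$, so this is a convolutional layer with taps $Q_l$ and $N^2b_l$ channels. Its linear part is a direct sum of $N^2$ copies of $W_l$, indexed by $t-u$, and so has norm $\|W_l\|_2$. We absorb the initial isometry into the first layer.

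Applying $W_{d+1}/N$ to every copy and summing gives a readout of norm $\|W_{d+1}\|_2$. With the bias $\beta_{d+1}$, its output is $\bar f$. No spectral norm has increased, and $\sum_l\sqrt{b_l}$ has been multiplied by $N$. This proves the bound on $\Gamma$.

If $y\bar f(x)\le\gamma$, then $yf(\tau_sx)\le\gamma$ for some $s$. A union bound over $s$ proves the claim about the loss. ∎
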